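# First-Failure Testing: Reusing Hidden Tests for Adaptive Coding Agents at the Exact Minimax Cost of Source-Blind Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A coding agent that is shown failing tests can overfit the hidden suite they came from. We analyze a simple rule for reusing such a suite: fix one hidden random order, run every candidate from the start of the list, and disclose its first failure. For deterministic candidates on a population of $N$ cases and an arbitrary adaptive agent, we prove two exact results.

First, every sequential audit that is valid for one fixed candidate at a fixed tolerance, and is monotone in the observed failures, keeps its error level over unlimited development rounds. It suffices to rerun the tests and to count each test that has ever failed as a failure.

Second, suppose there are $T$ candidates and any $d$ of them together fail on at least $k_d$ cases, where $k_1<\dots<k_T$. We determine the minimax distribution of the number of reference evaluations needed to refute them all. Its mean is $(N+1)\bigl(1-\prod_d k_d/(k_d+1)\bigr)$. The rule attains this distribution for every $k$ simultaneously. No tester that observes candidates only on cases it has labeled does better, even if it generates new tests in every round.

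On a trajectory whose failure rates exceed $\rho$, the rule's cost is also, with high probability and up to lower-order terms, within a factor $1+\ln(1/\rho)$ of a lower bound for such testers on that trajectory. This factor is optimal.

## 1 Introduction

Tests serve two purposes when an agent writes software. Their failures tell the agent what to repair, and their successes justify accepting the result. These purposes interfere, because each disclosed failure lets the next implementation depend on the suite.

Generative test-driven development (Kato, 2026) separates them. Counterexamples guide repair, while each candidate receives a newly sampled audit and a share of the total error probability. Kato supports this design with an adaptive attack on a reused suite and with an example in which evidence accumulated across candidates certifies an inaccurate one. For a suite reused through $c$ disclosures, the sufficient size in that paper is of order $c\log N/\rho$, where $N$ is the population size and $\rho$ is the tolerated failure rate.

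Each new test needs a trusted expected response, which may come from a slow reference system or a person. Two questions therefore matter. How much evidence about the current candidate remains in tests that have already guided development? And how many expected responses does a given course of development require? Compression arguments give a worst-case answer of order $c/\rho$. That answer charges an agent that keeps failing in one small region the same as an agent whose errors move across the population. We show that their costs can differ by a factor of nearly $1/\rho$, and we determine the minimax cost throughout this range.

### 1.1 Contribution

We study first-failure testing, which keeps the tests in one hidden order and stops each run at the first failure. Our main tool represents the whole adaptive interaction by independent uniform thresholds, one for each position in the list (Lemma 4.1). The representation is exact even for sampling without replacement.

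It first gives a transfer theorem (Theorem 4.2). Monotone audits designed for a single candidate apply to adaptively developed candidates with no correction for the number of rounds. The theorem also covers tests written by a source-informed generator that satisfies a coverage condition and does not see unreported cases.

Our main result is an exact minimax theorem (Theorem 4.4). For every strictly increasing profile of union sizes of the failure sets, and every budget, first-failure testing has the smallest worst-case acceptance probability among source-blind testers. The rule does not need to know the profile. In the same minimax sense, source access saves little when the failures occupy a small part of the population (Proposition 4.6).

Finally, we bound the cost on the realized trajectory of above-tolerance candidates, with no profile promised in advance. The bound is $1+\ln(1/\rho)$ times a Hall-type lower bound, up to lower-order terms, and no source-blind tester has a smaller factor (Theorem 4.7).

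### 1.2 Related Work

**Adaptive evaluation.** Kato's bound for reused suites applies the description-length argument of Dwork et al. (2015). Work on adaptive data analysis mainly concerns numerical answers computed from a sample that stays hidden (Steinke and Ullman, 2015; Gribelyuk et al., 2026). Huang (2026) uses zero-knowledge refutations to avoid disclosing tests. Here complete cases are disclosed.

**Counterexamples and compression.** Angluin (1988) simulates equivalence queries with fresh samples. Floyd and Warmuth (1995) obtain compression schemes from mistake-bounded learners. Stable compression gives sample size $O((c+\log(1/\alpha))/\rho)$ for $c$ retained cases at error level $\alpha$ (Bousquet et al., 2020; Hanneke and Kontorovich, 2021), and Campi and Garatti (2008) prove an exact binomial bound for convex scenario programs. These are the closest earlier guarantees. Corollary 4.5 is their finite-population counterpart, and we do not claim its order as new. They depend on a count of cases, whereas our theorems use the positions of failures and the overlap of failure sets. Braverman et al. (2026) study the number of learning rounds when counterexamples are chosen by an order.

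**Online matching.** First-failure testing is the RANKING rule of Karp et al. (1990), with candidates as arriving vertices. Our lower bound adapts their nested instance, and the logarithm in Theorem 4.7 parallels the ratio for online assignment of Azar et al. (1995). The classical analysis of RANKING bounds the size of the matching in a graph fixed in advance. We bound the depth reached in the order when neighborhoods are chosen adaptively.

**Threshold constructions.** Representing a process by independent individual thresholds goes back to Sellke (1983) and also underlies soft local times (Popov and Teixeira, 2015). Lemma 4.1 is a construction of this kind.

## 2 Problem Setup

We use Kato's finite-population model with one requirement family and add a cost for expected responses.

### 2.1 Evaluation Model

Let $\mathcal U$ contain $N$ cases. A deterministic candidate $f$ has a failure set $F(f)\subseteq\mathcal U$ on which it disagrees with the reference, and risk $R(f)=|F(f)|/N$. Fix $\rho\in(0,1)$. A candidate is *bad* if $R(f)>\rho$, or equivalently if it fails on at least
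$$K=\lfloor\rho N\rfloor+1$$
cases. We write $[n]=\{1,\dots,n\}$. The variable $\mathrm{Hyp}(N,m,n)$ counts the elements of a fixed $m$-set in a uniform $n$-subset of $[N]$.

A *reference call* labels one case with its expected response. Cost is the number of reference calls. Running another candidate on a labeled case requires no further call.

### 2.2 Adaptive Development

In round $t$, the coder submits $f_t$, with failure set $F_t$. The tester labels cases of its choice and then either reports a labeled case in $F_t$ or accepts. A round is *informative* if it reports a case not reported before.

The coder may know the population and the reference, and may choose $F_t$ by any randomized function of earlier feedback. It need not repair a reported case or preserve earlier behavior. It has no other access to hidden cases, so executing a candidate leaks nothing. Reductions of reported cases tell such a coder nothing new, and we do not count their cost.

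A *source-blind* tester observes candidates only on labeled cases. A *source-informed* tester also observes their responses on all of $\mathcal U$. Either may choose new cases adaptively in every round.

### 2.3 Evaluation Criteria

False acceptance is the event that some bad candidate is accepted. To measure the difficulty of a trajectory, we record how much of the population its failure sets cover.

**Definition 2.1 (Spread).** A *profile* is an integer sequence $k=(k_1,\dots,k_T)$ with $1\le k_1<\dots<k_T\le N$. Round $t$ is *$k$-spread* if fewer than $T$ informative rounds precede it and
$$\Bigl|F_t\cup\bigcup_{s\in A}F_s\Bigr|\ge k_{|A|+1}$$
for every set $A$ of informative rounds before $t$, including the empty set.

If a trajectory has at most $T$ rounds and any $d$ of its failure sets cover at least $k_d$ cases, then every round is $k$-spread. Strict growth of these union sizes is automatic when each round reports a case that all later candidates pass.

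## 3 First-Failure Testing

The rule uses a single list of cases for both feedback and acceptance.

### 3.1 Round Protocol

The tester keeps a hidden list $X_1,X_2,\dots$. In round $t$, it runs $f_t$ along the list until the first failure or until a cap $n_t$. It reports the failing case and its position, if there is one. A case is labeled when its position is first reached.

Let $c_t$ be the number of positions passed in round $t$, and let $B_t$ be the set of positions that have failed in rounds $1,\dots,t$. The *record* contains the candidates, caps, generators, execution outcomes, and reported cases. The coder may read all of it, and each cap may depend on the record so far.

We consider two kinds of list.

**Uniform list.** The list is a uniformly random ordering of $\mathcal U$. We set $\kappa=1$ in this case.

**Generated list.** When position $j$ is first reached, a distribution $Q_j$ is chosen using the record, including the current candidate, and independent randomness. Then $X_j$ is drawn from $Q_j$ with fresh randomness. We assume Kato's coverage condition $Q_j(z)\ge\kappa/N$ for every $z$, with fixed $\kappa\in(0,1]$.

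### 3.2 Acceptance Rules

An audit of one candidate decides from the set of failing positions in a prefix of the list.

**Definition 3.1 (Monotone audit).** A monotone audit is a family $\mathcal A$ of pairs $(n,B)$ with $B\subseteq[n]$ such that $(n,B)\in\mathcal A$ and $B'\subseteq B$ imply $(n,B')\in\mathcal A$.

During development, the audit accepts $f_t$ if
$$(n,B_t\cap[n])\in\mathcal A\quad\text{for some } n\le c_t. \tag{1}$$
Thus the current candidate must pass the prefix, and earlier failures in that prefix are held against it. A fixed suite of size $n$ is the special case in which the cap is $n$ and every candidate that reaches it without failing is accepted.

## 4 Theoretical Analysis

We first remove the dependence between the list and the candidates by an exact change of representation. The validity and cost theorems then follow from comparisons on each sample path.

### 4.1 Independent Thresholds

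Let $E_j(t)$ be the union of $F_s$ over rounds $s\le t$ that ran position $j$. We call it the *explored set* of that position. Put
$$\mu_j(E)=\frac{|E|}{N-j+1}\quad\text{for a uniform list},\qquad \mu_j(E)=Q_j(E)\quad\text{for a generated list}.$$
In both cases, $\mu_j(E)\ge\kappa|E|/N$.

The *threshold process* draws independent uniform variables $V_1,V_2,\dots$ on $(0,1)$ and follows the protocol without drawing hidden cases. Suppose position $j$ has never failed, has explored set $E$, and is now run against failure set $F$. It fails exactly when $V_j\le\mu_j(E\cup F)$. In that event, $X_j$ is drawn from $F\setminus E$ with probabilities proportional to $\mu_j$. A position that has already failed has a known case and is run normally.

**Lemma 4.1 (Threshold representation).** For either list and every coder, the record has the same distribution under the protocol and under the threshold process. In the threshold process, every position $j$ run by round $t$ satisfies
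$$j\in B_t\iff V_j\le\mu_j(E_j(t)). \tag{2}$$

*Proof.* Equation (2) follows from the construction, because explored sets only grow.

To compare distributions, fix the independent randomness used to choose candidates, caps, and generators, and proceed one execution at a time. Executions at reported positions are determined by the record. Consider a position $j$ that has never failed, with $E$ and $F$ as above.

In the threshold process, the record restricts each $V_i$ to an interval, separately for each $i$. Given the record, $V_j$ is therefore uniform on $(\mu_j(E),1)$. Each $z\in F\setminus E$ is reported with probability
$$\frac{\mu_j(\{z\})}{1-\mu_j(E)}. \tag{3}$$

For a generated list, the likelihood of the record depends on $X_j$ only through the requirement $X_j\notin E$. Hence $X_j$ has law $Q_j$ conditioned on the complement of $E$, which gives (3).

For a uniform list, the ordering is conditionally uniform among those consistent with the record. Two facts follow from stopping at the first failure.

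1. None of $X_1,\dots,X_{j-1}$ lies in $E\cup F$, because every round that reached $j$ passed these cases.
2. For $i>j$, the explored set of position $i$ is contained in $E$. In particular, a case reported at position $i$ lies in $E$.

Condition further on $X_1,\dots,X_{j-1}$. By the first fact, the remaining $N-j+1$ cases include all of $E\cup F$. By the second, the constraints on positions $j,j+1,\dots$ are invariant under permutations of the remaining cases outside $E$. Since $X_j\notin E$, it is uniform on these $N-j+1-|E|$ cases. This gives (3) for every value of the prefix. Induction on executions completes the proof. ∎

All the events bounded below are determined by the record, so we may prove their bounds in the threshold process.

### 4.2 False Acceptance Probability

The thresholds identify one random set of positions that no bad candidate can pass until they have been reported.

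**Theorem 4.2 (Transfer of audits).** Let $\mathcal A$ be a monotone audit, and let $Z$ contain each position independently with probability $\kappa\rho$. For either list, every coder, and any number of rounds, rule (1) satisfies
$$\Pr(\text{some bad candidate is accepted})\le\Pr\bigl(\exists n:\ (n,Z\cap[n])\in\mathcal A\bigr). \tag{4}$$
For a uniform list, (4) also holds when $Z$ is a uniform $K$-subset of $[N]$. The right side is then the audit's acceptance probability for one fixed candidate with $K$ failures.

*Proof.* For the first statement, put $Z=\{j:V_j\le\kappa\rho\}$. For the second, construct $Z$ sequentially, including $j$ when
$$V_j\le\frac{K-|Z\cap[j-1]|}{N-j+1}.$$
This is sampling without replacement, so $Z$ is a uniform $K$-subset.

Let $f_t$ be bad and let $j\le c_t$. Then $F_t\subseteq E_j(t)$. In either construction, $j\in Z$ implies $V_j\le\mu_j(F_t)\le\mu_j(E_j(t))$, and (2) gives $j\in B_t$. Hence $Z\cap[n]\subseteq B_t\cap[n]$ for all $n\le c_t$. If (1) holds, monotonicity gives $(n,Z\cap[n])\in\mathcal A$. The same $Z$ serves every round, so no union bound is needed. ∎

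**A likelihood-ratio audit.** For a uniform list and $p\in(0,\rho)$, Wald's (1945) one-sided test accepts when
$$(p/\rho)^{|B|}\bigl((1-p)/(1-\rho)\bigr)^{n-|B|}\ge1/\alpha.$$
It is monotone, and Ville's (1939) inequality bounds (4) by $\alpha$. This is consistent with Kato's example against multiplying evidence across candidates. That product reuses earlier passing verdicts, whereas (1) reuses cases and obtains the verdicts again.

**An audit that forgives early failures.** Let window $i\ge1$ consist of the $\lceil\ln(i(i+1)/\alpha)/\rho\rceil$ positions after position $(i-1)\lceil1/\rho\rceil$. Accept when $[n]\setminus B$ contains a window. For a uniform list, (4) is at most $\sum_i\alpha/(i(i+1))=\alpha$. If the deepest earlier failure is at position $L$, a correct candidate is accepted, or exhausts the population, by position
$$L+O\bigl(\rho^{-1}\ln((2+\rho L)/\alpha)\bigr).$$
Its total cost is therefore governed by the depth of the counterexamples, which we determine next.

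### 4.3 Exact Cost under Repeated Feedback

Given $T$ and numbers $p_j(d)$, define a counter by
$$D_0=T,\qquad D_j=D_{j-1}-\mathbf 1\bigl[V_j\le p_j(D_{j-1})\bigr], \tag{5}$$
stopped at the first step $L$ at which it reaches zero. The counter runs along the list and does not depend on the coder.

**Lemma 4.3 (Counter comparison).** Suppose fewer than $T$ informative rounds precede round $t$. Suppose also that
$$\mu_j\Bigl(F_t\cup\bigcup_{s\in A}F_s\Bigr)\ge p_j(|A|+1)$$
for every $j\le c_t$ and every set $A$ of informative rounds before $t$. Then $c_t<L$.

*Proof.* Let $A_j$ contain the informative rounds before $t$ whose reported position exceeds $j$, and put $a_j=|A_j|+1$. This sequence is nonincreasing. We show $a_j\le D_j$ for $0\le j\le c_t$, starting from $a_0\le T$.

The inductive step is immediate unless $a_{j-1}=D_{j-1}$ and the counter decreases at step $j$. In that case, round $t$ and all rounds in $A_{j-1}$ ran position $j$, so
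$$V_j\le p_j(a_{j-1})\le\mu_j(E_j(t)).$$
By (2), position $j$ has failed. It passed in round $t$, so its first failure came earlier. That round was informative, because a case can be reported only at its first position in the list. Thus $a_j\le a_{j-1}-1=D_j$.

It follows that $D_{c_t}\ge a_{c_t}\ge1$. ∎

For a profile $k$, let $L_k$ be the stopping step in (5) with
$$p_j(d)=\frac{k_d}{N-j+1}.$$
The values used never exceed one: a value of one forces a decrease, and $k_{d-1}\le k_d-1$. In particular, $L_k\le N$. The recursion computes $\Pr(L_k>n)$ in $O(nT)$ arithmetic operations.

**Theorem 4.4 (Exact minimax law).** Fix a profile $k$ and an integer $0\le n\le N$.

1. Under first-failure testing with a uniform list, every coder satisfies
$$\Pr(\text{some $k$-spread round has } c_t\ge n)\le\Pr(L_k>n).$$
2. There is a coder, depending only on $k$, with at most $T$ rounds, all $k$-spread, such that every source-blind tester satisfies
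$$\Pr(\text{$T$ reports are produced within $n$ reference calls})\le\Pr(L_k\le n).$$

Consequently, among source-blind testers with $n$ calls, the minimax probability of accepting in a $k$-spread round is exactly $\Pr(L_k>n)$. Against coders whose rounds are all $k$-spread, the minimax expected cost of refuting every candidate is
$$\mathbb E L_k=(N+1)\Bigl(1-\prod_{d=1}^T\frac{k_d}{k_d+1}\Bigr). \tag{6}$$
First-failure testing attains these values for all $k$ simultaneously, with caps $n$ and $N$, respectively.

*Proof.* Every $k$-spread round meets the hypothesis of Lemma 4.3, which proves part 1. If all rounds are $k$-spread, it also shows that the number of calls is at most $\max_t(c_t+1)\le L_k$. Appendix A proves part 2. A tester that fails to produce the $T$ reports must accept in some round, so the two parts give the minimax statements.

For (6), put $\pi_d=\prod_{i\le d}k_i/(k_i+1)$, with $\pi_0=1$, and let $M_j=(N+1-j)\pi_{D_j}$. Suppose $D_{j-1}=d>0$ and write $m=N-j+1$. The conditional mean of $M_j$ is
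$$(m-k_d)\pi_d+k_d\pi_{d-1}=(m+1)\pi_d=M_{j-1}.$$
Stopping this martingale at the bounded time $L_k$ gives $N+1-\mathbb EL_k=(N+1)\pi_T$. ∎

For a generated list, Lemma 4.3 with $p_j(d)=\kappa k_d/N$ gives part 1 with $L_k$ replaced by a sum of independent geometric variables with these parameters.

The least favorable profile gives the bound that depends only on the number of disclosures.

**Corollary 4.5 (Worst case).** Let $K+c\le N$. With a uniform suite of size $n$, first-failure testing accepts a bad candidate after at most $c$ distinct reports with probability at most
$$\Pr\bigl(\mathrm{Hyp}(N,K+c,n)\le c\bigr).$$
No source-blind tester with $n$ calls has a smaller worst-case probability.

*Proof.* An accepted candidate passes all reported cases. Each informative round thus contributes a distinct case outside its failure set, so the accepting round is $k$-spread for $T=c+1$ and $k_d=K+d-1$. For this profile, $L_k$ is the position of the $(c+1)$st element of a fixed $(K+c)$-set in a uniform order. Apply Theorem 4.4, noting that all candidates in part 2 are bad. ∎

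This also covers rounds that report the first several failures: treat each additional report as a resubmission with the preceding reports removed from the failure set.

Source access lets a tester compare successive candidates without reference calls. The next result, also proved in Appendix A, limits its minimax value.

**Proposition 4.6 (Source access).** For every profile $k$, there are a random binary reference and a coder with only $k$-spread rounds such that, for every source-informed tester and all $n\le n'\le N$,
$$\Pr(\text{$T$ reports within $n$ calls})\le\Pr(L_k\le n')+\Pr\bigl(\mathrm{Hyp}(N,N-k_T,n')<n\bigr).$$

The last variable has mean $n'(1-k_T/N)$. Up to its fluctuations, source access therefore saves at most a fraction $k_T/N$ of the required budget.

### 4.4 Cost on the Realized Trajectory

A profile is rarely known before development. We now compare the cost with a quantity computed afterwards. For bad candidates $f_1,\dots,f_t$, define the *Hall density*
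$$H_t=\max_{\varnothing\ne A\subseteq[t]}\frac{N|A|}{\bigl|\bigcup_{s\in A}F_s\bigr|}.$$
It lies between $t$ and $t/\rho$, and is large when many rounds fail within one small region.

**Theorem 4.7 (Optimal ratio to Hall density).**

1. Fix the failure sets of $t$ bad candidates and relabel $\mathcal U$ uniformly at random. A source-blind tester that reports a distinct failing case for each candidate makes at least $H_tK/(K+1)$ calls in expectation. This holds even if it knows the sets before relabeling and receives all candidates at once.
2. Let $\eta>0$ and $\delta\in(0,1)$. Under first-failure testing with a uniform list, the following holds for every coder with probability at least $1-\delta$. For all $t$ such that $f_1,\dots,f_t$ are bad, the first $t$ rounds use at most
$$(1+\eta)\Bigl(1+\ln\frac1\rho\Bigr)h+\frac{1+\eta}{\eta\rho}\ln\frac{h(h+1)}{\delta},\qquad h=\lceil H_t\rceil, \tag{7}$$
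reference calls.
3. Fix $\rho$ and an integer $h\ge1$. For large $N$, there is a coder with $h$ bad candidates and Hall density at most $h+1/\rho$ for which every source-blind tester that refutes all candidates has expected cost at least $(1+\ln(1/\rho))h-o(1)$ as $N\to\infty$.

Distinct reports in part 1 are what a coder forces by special-casing each reported input. Appendix B gives the proof.

## 5 Exact Numerical Analysis

We evaluate the formulas to show the effect of overlap and of the disclosure rule.

### 5.1 Setup

If $T$ is fixed and $k_d/N\to\varphi_d>0$, then (6) tends to
$$\sum_{d=1}^T\frac1{\varphi_d}.$$
In the same limit, drawing new uniform tests until each candidate fails costs $\sum_t1/R(f_t)$. Reuse replaces the $d$th smallest risk by the smallest fraction of the population covered by $d$ failure sets, which is at least as large.

### 5.2 Results

**Overlap.** Table 1 uses $100$ candidates, each of risk $0.1$.

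| Failure regions | $\varphi_d$ | New tests each round | Minimax cost | Hall density |
|---|---|---:|---:|---:|
| One persistent region | $0.1$ | 1000 | 1000 | 1000 |
| Ten disjoint regions, ten rounds each | $\lceil d/10\rceil/10$ | 1000 | 292.9 | 100 |
| Independent regions | $1-0.9^d$ | 1000 | 127.1 | 100.0 |

*Table 1: Expected reference calls and Hall density as $N\to\infty$. The minimax column covers every coder with the stated profile.*

**Kato's parameters.** Take $N=500$, $\rho=\alpha=0.05$, and three rounds of six reports. Corollary 4.5 gives $\Pr(\mathrm{Hyp}(500,44,n)\le18)$. At $n=297$, Hoeffding's (1963) inequality for sampling without replacement bounds this by
$$\exp\bigl(-88\,(297/500-18/44)^2\bigr)<0.05.$$
Kato's history bound, which permits any selection of reports, requires $474$ cases.

**A public order.** Suppose the tester holds a uniform suite of size $n\ge T-1$ but reports the failure that comes first in a public order, such as order of length. Let the coder fail on every unreported case for $T-1$ rounds, and then on the first $K$ unreported cases in that order. It is accepted whenever the first $K+T-1$ cases contain at most $T-1$ suite members. For large $N$, this tester therefore needs order $T/\rho$ cases. Yet the last round is $k$-spread with $k_1=K$ and $k_d=N-T+d$ for $d\ge2$, and for this profile (6) tends to $T-1+1/\rho$.

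## 6 Discussion

**Evidence for acceptance.** Development tests can serve as the audit when their order is fixed, they are rerun, and their earlier failures are retained. The tolerance and audit must be chosen in advance. Several requirement families can use separate lists, with the error level divided among them.

**Cost.** Our optimality statements concern reference calls. First-failure testing repeats executions, so it is most useful when running a candidate is cheaper than obtaining an expected response.

**Development feedback.** The theorems do not say which counterexamples help a particular agent repair its code fastest. They also allow source access or knowledge of likely defects to help greatly on particular tasks. The lower bounds concern worst cases within a profile, or randomly relabeled trajectories.

## 7 Conclusion

Under first-failure testing, an adaptive development process is governed by one independent threshold per test. Monotone audits of a single candidate consequently remain valid through unlimited rounds. With a uniform list, the same rule has the exact minimax cost among source-blind testers for every profile.

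## Appendix A Proofs of the Lower Bounds

Both lower bounds use a coder whose failure set shrinks at random.

*Proof of Theorem 4.4, part 2.* Give the cases hidden names through a uniform bijection $\sigma:\mathcal U\to[N]$. Write $m_t=k_{T-t+1}$, and let $G_1$ be a uniform $m_1$-subset of names. If round $t<T$ reports the case named $x$, let $G_{t+1}$ be a uniform $m_{t+1}$-subset of $G_t\setminus\{x\}$. This is possible because $k$ is strictly increasing. The coder fails on $F_t=\sigma^{-1}(G_t)$, using a fixed wrong response for each case. It stops after an acceptance or after round $T$.

Every round is $k$-spread. Round $t$ together with any $a$ earlier rounds includes a round numbered at most $t-a$, whose failure set has size at least $k_{T-t+a+1}\ge k_{a+1}$.

**Adaptive calls give a uniform sample.** Tell the tester each $G_t$ when it is submitted and the name of every case it labels. This determines all its observations. Given this information, $\sigma$ remains uniform on the unlabeled cases, so each new call receives a uniform unused name. We may therefore assign these names successively from a uniform order $Y_1,\dots,Y_N$, drawn in advance and independently of the coins that select the subsets. A tester that finishes within $n$ calls reports only names in $S=\{Y_1,\dots,Y_n\}$.

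**The choice of report does not matter.** Put $b_t=|G_t\cap S|$. A report in $S$ requires $b_t\ge1$. After any such report, conditionally on $Y$ and the entire past,
$$b_{t+1}\sim\mathrm{Hyp}(m_t-1,\ b_t-1,\ m_{t+1}).$$
Set $s_t(0)=0$ for all $t$. For $b\ge1$, set $s_T(b)=1$ and
$$s_t(b)=\mathbb E\,s_{t+1}\bigl(\mathrm{Hyp}(m_t-1,b-1,m_{t+1})\bigr)\qquad(t<T).$$
By backward induction, the conditional probability that rounds $t,\dots,T$ all report names in $S$ is at most $s_t(b_t)$. Equality holds for any tester that reports from $S$ whenever possible. First-failure testing along $Y$ with cap $N$ is such a tester.

**Evaluation of the bound.** Suppose first-failure testing reports position $j$ in round $t$. Then $G_{t+1}$ avoids $Y_1,\dots,Y_j$, and the remaining names are still in uniform order. Reported positions therefore increase. A newly reached position $i$ in round $t$ fails with probability $m_t/(N-i+1)$. These are the transitions defining $L_k$, so the last reported position has the law of $L_k$. Thus every tester satisfies
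$$\Pr(\text{all $T$ rounds report names in }S)\le\mathbb Es_1(b_1)=\Pr(L_k\le n). \tag{8}$$
∎

*Proof of Proposition 4.6.* Use the same sets. Let $f_1$ be an independent uniform binary table. Define the reference by flipping $f_1$ on $\sigma^{-1}(G_1)$, and let $f_t$ be the table obtained by flipping $f_1$ on $\sigma^{-1}(G_1\setminus G_t)$. The reference is then uniform and independent of $\sigma$ and $G_1$, and $f_t$ fails exactly on $\sigma^{-1}(G_t)$.

In addition to the information above, give the tester $f_1$ and reveal which case carries each name in $G_1\setminus G_t$. This determines the candidates on all of $\mathcal U$. Calls on these cases give no information and can never supply a later report, so we ignore them.

Every other new call receives a uniform unrevealed name. We may take it to be the first unrevealed name in $Y$, since the relative order of the unrevealed names remains uniform.

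Names outside $G_1$ are revealed only by calls. If at least $n$ of $Y_1,\dots,Y_{n'}$ lie outside $G_1$, then each of the first $n$ calls not ignored receives a name in this prefix. The complementary event has probability $\Pr(\mathrm{Hyp}(N,N-k_T,n')<n)$. The backward induction leading to (8) placed no restriction on the tester's knowledge of the current failure set. Applying it to the prefix of length $n'$ completes the proof. ∎

## Appendix B Proof of the Trajectory Bounds

*Proof of Theorem 4.7.*

**Part 1.** Let $A$ attain $H_t$, and let $u\ge K$ be the size of its union. As in Appendix A, the labeled cases receive names in uniform random order. Distinct reports require $|A|$ of these names to lie in the union. If $u<|A|$, no tester can succeed. Otherwise, the position of the $|A|$th such name has mean
$$\frac{|A|(N+1)}{u+1}\ge H_t\,\frac{u}{u+1}\ge H_t\,\frac{K}{K+1}.$$

**Part 2.** For each integer $h\ge1$, run the counter (5) from $T=h$ with $p_j(d)=p_d=\max\{\rho,d/h\}$. Its stopping step $L^{(h)}$ is a sum of independent geometric variables, and
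$$\mathbb EL^{(h)}=\sum_{d=1}^h\frac1{p_d}\le\int_0^h\frac{dx}{\max\{\rho,x/h\}}=h\Bigl(1+\ln\frac1\rho\Bigr).$$

Suppose $f_1,\dots,f_t$ are bad and $H_t\le h$. Then $t\le h$, and any $d$ of the failure sets cover at least $Np_d$ cases. Lemma 4.3 applies to each round $s\le t$, so these rounds use at most $L^{(h)}$ calls.

Put $\theta=\eta\rho/(1+\eta)$. A geometric variable $W$ with parameter $p\ge\rho$ satisfies
$$\mathbb Ee^{\theta W}=\frac{p}{e^{-\theta}-1+p}\le\frac1{1-\theta/p}\le e^{(1+\eta)\theta/p}.$$
The last step uses $1/(1-x)\le e^{x/(1-x)}$ and $\theta/p\le\eta/(1+\eta)$. Markov's inequality gives
$$\Pr\bigl(L^{(h)}>(1+\eta)\mathbb EL^{(h)}+x/\theta\bigr)\le e^{-x}.$$
Take $x=\ln(h(h+1)/\delta)$ and sum over $h$. With probability at least $1-\delta$, all these bounds hold simultaneously. Choosing $h=\lceil H_t\rceil$ gives (7).

**Part 3.** For $d\in[h]$, put $\varphi_d=\max\{\rho,(d-1)/h\}$ and $k_d=\lfloor N\varphi_d\rfloor+d$. For large $N$, this is a profile with $k_1=K$. The coder of Appendix A has nested failure sets of these sizes, so its Hall density is
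$$\max_d\frac{Nd}{k_d}\le\max_d\frac d{\varphi_d}\le h+\frac1\rho.$$
By Theorem 4.4, refuting all its candidates costs at least $\mathbb EL_k$ in expectation. As $N\to\infty$, equation (6) tends to
$$\sum_{d=1}^h\frac1{\varphi_d}\ge\int_0^h\frac{dx}{\max\{\rho,x/h\}}=h\Bigl(1+\ln\frac1\rho\Bigr).$$
∎
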